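# Convergent Gradient Normal Forms in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Lie bracket transformation is known to bring nonlinear temporal difference (TD) learning within $O(h^2)$ of a gradient flow, where $h$ measures irreversibility, provided that a certain partial differential equation is solvable. We ask whether this step can be repeated until no remainder is left. For analytic approximators, we show that the iteration converges once the loss is corrected along with the coordinates. Near any equilibrium with cyclic Jacobian, and for $h$ of any size, TD is exactly a gradient descent–ascent flow in analytic coordinates, and we determine the least number of ascending coordinates. This holds for every analytic family of vector fields, with no hyperbolicity, nonresonance or Diophantine assumption, and cyclicity cannot be dropped for families. For generic approximators we also prove that, on any compact set, convergent power series in $h$ turn nearly reversible TD into Euclidean gradient descent.**

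## I. Introduction

This paper studies exact changes of coordinates for the TD(0) dynamics. Take a Markov reward process with $n$ states, irreducible transition matrix $P$, stationary distribution $\mu$, discount factor $\gamma\in(0,1)$ and value function $V^*$. Write
$$\operatorname{diag}(\mu)(I-\gamma P)=S+h\Omega ,$$
with $S$ symmetric positive definite and $\Omega$ skew-symmetric. Given an approximator $V:\mathbb R^m\to\mathbb R^n$, which we always take to be real-analytic, the averaged dynamics is
$$\dot\theta=-X(\theta,h),\qquad X=\nabla V^\top(S+h\Omega)(V-V^*)=\mathscr S-h\mathscr A_\Omega . \tag{1}$$
Here $\mathscr S=\nabla\mathcal E$ is the gradient of the loss $\mathcal E=\frac12\|V-V^*\|_S^2$. Thus (1) is a gradient flow for reversible chains [17], while for irreversible chains it may diverge [20].

Neshaei Moghaddam and Gharesifard [16], adapting an idea of Krener [12], showed that if
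$$[\mathscr S,T]=\mathscr A_\Omega, \tag{2}$$
then $z=\theta+hT(\theta)$ obeys $\dot z=-\nabla\mathcal E(z)+O(h^2)$. They solved (2) for linear $V$ when $\nabla^2\mathcal E$ has distinct eigenvalues. They also observed that (2) is a determined system, so that Gromov's algebraic inversion [8] does not apply to it.

Our question is the following. *Can this transformation be iterated to all orders, does the iteration converge, and what replaces it when $h$ is not small?* With the loss held fixed, even the first step can fail (Example 3.5). We therefore let the loss vary too, and look for series
$$z=\theta+\sum_{k\ge1}h^kT_k(\theta),\qquad F=\mathcal E+\sum_{k\ge1}h^kF_k,\qquad \dot z=-\nabla F(z,h). \tag{3}$$
Convergent series (3) exist near every critical point of $\mathcal E$ with distinct Hessian eigenvalues (Theorem 3.1). For generic $V$ they exist on every compact set (Theorem 4.1). The local result holds for $h$ of any size if some coordinates are allowed to ascend.

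The closest earlier results are of three kinds.

*Variable metrics.* A system with a strict Lyapunov function is a gradient flow for some metric away from its equilibria [2], and Brooks and Maas [4] determine when this extends across nondegenerate equilibria. Those metrics need not be flat, so they give no change of coordinates. Near an asymptotically stable equilibrium there is a topological conjugacy to a gradient flow [13].

*Analytic normal forms.* Frobenius showed that every square matrix is a product of two symmetric matrices, one of them invertible; see [7], [19]. Hence an analytically linearizable field is a gradient for a constant, possibly indefinite, metric. Such gradients are familiar from circuit theory [3]. Linearization, however, is obstructed by resonances and small divisors [5], and a family of saddles typically meets resonances at a dense set of parameters. Theorem 3.1 is a nonlinear version of Frobenius' theorem which is free of both obstructions. Other normal forms that converge without arithmetic conditions are known for planar vector fields [14], and under a "big denominators" hypothesis [18] which fails for the Lie bracket at a saddle.

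*Controllability by gradients.* Sums of gradients for several metrics, and sums of brackets of gradients, are inverted in [1], [11] by choosing auxiliary functions that make the operator elliptic. A similar sum appears below. Our metrics are dictated by a single vector field, and the operator is not elliptic at its critical points, so we invert it by other means.

## II. TD(0) and Iterated Transformations

We work with a real-analytic family $\dot\theta=-X(\theta,\nu)$. For TD, the parameter $\nu$ may include $h$, the rewards and the discount factor. Let $G$ be a constant real $m\times m$ matrix. We say that the family has a *$G$-gradient form* near a point if there are coordinates $z=\Psi(\theta,\nu)$ and a function $F(z,\nu)$, real-analytic in all their arguments, such that
$$\dot z=-G\,\nabla_zF(z,\nu).$$

We write $[Y,T]=DT\,Y-DY\,T$, and $\partial_Y$ for the derivative along $Y$. Linearizing the problem at $Y=G\nabla f$ gives
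$$[Y,T]+G\nabla g=a, \tag{4}$$
where $a$ is the error to be removed. This has one more unknown than (2). To make use of it, consider the Lie derivatives of $G$ along $Y$,
$$G_0=G,\qquad G_{k+1}=\partial_YG_k-DY\,G_k-G_k\,DY^\top . \tag{5}$$
The entries of $G_k$ are polynomials in the derivatives of $f$ of order at most $k+1$. For $N\ge1$ and scalar functions $w=(w_0,\dots,w_N)$, let
$$L_fw=\sum_{k=0}^NG_k\nabla w_k .$$

**Proposition 2.1:** If $L_fw=a$, then (4) is solved by
$$T=\sum_{k=1}^N\sum_{j=0}^{k-1}G_{k-1-j}\nabla\big((-\partial_Y)^jw_k\big),\qquad g=\sum_{k=0}^N(-\partial_Y)^kw_k .$$

*Proof:* For a scalar function $u$ we have $\nabla(\partial_Yu)=\nabla^2u\,Y+DY^\top\nabla u$. Expanding the bracket and using (5) therefore gives
$$G_{k+1}\nabla u=[Y,G_k\nabla u]+G_k\nabla(-\partial_Yu).$$
Apply this identity $k$ times to $G_k\nabla w_k$, and sum over $k$. ■

The principal part of $T\mapsto[Y,T]$ vanishes at every equilibrium, whereas that of $L_f$ does not. We next show that a right inverse of $L_f$ is all that convergence requires.

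Let $D_\rho\subset\mathbb C^m$, $1\le\rho\le2$, be bounded convex open sets, invariant under complex conjugation. Assume that, for some $c>0$, the $c\delta$-neighborhood of $D_{\rho-\delta}$ always lies in $D_\rho$. Let $\mathcal N$ be a polydisc of parameters with real center. Functions "on $D_\rho$" are bounded and holomorphic on $D_\rho\times\mathcal N$, and real at real points. We denote by $\|\cdot\|_{\rho,k}$ the $C^k$ norm on $D_\rho$, and put $\|\cdot\|_\rho=\|\cdot\|_{\rho,0}$. Inequalities between norms are meant for each fixed $\nu$, with constants independent of $\nu$ and $\mathcal N$. Fix $f_*$, independent of $\nu$ and holomorphic near $\overline{D_2}$.

**Assumption 2.2:** There are $\eta,C>0$ with the following property. If $1\le\rho-\delta<\rho\le2$ and $\|f-f_*\|_{\rho,N+2}\le\eta$, then for every $a$ on $D_\rho$ the equation $L_fw=a$ has a solution on $D_{\rho-\delta}$ with $\|w\|_{\rho-\delta}\le C\delta^{-1}\|a\|_\rho$.

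**Lemma 2.3:** Under Assumption 2.2 there are $\epsilon_*,C'>0$ such that the following holds. Let $X=G\nabla f+a$ on $D_2$, with $\|f-f_*\|_{2,N+2}\le\eta/2$ and $\|a\|_2\le\epsilon_*$. Then there are an injective map $\psi:D_1\to D_2$ and a function $F$ on $D_1$ with
$$X\circ\psi=D\psi\;G\nabla F,\qquad \|\psi-\mathrm{id}\|_{1,1}+\|F-f\|_1\le C'\|a\|_2 .$$

*Proof:* We use the Newton scheme of Kolmogorov and Moser [15]. Suppose that $X=Y+a$ on $D_\rho$, where $Y=G\nabla f$, $\|f-f_*\|_{\rho,N+2}\le\eta$ and $\|a\|_\rho=\epsilon$. Assumption 2.2, Proposition 2.1 and Cauchy's estimates give a solution of (4) with
$$\|T\|_{\rho-\delta/2,1}+\|g\|_{\rho-\delta/2,N+2}\le C_1\delta^{-\tau}\epsilon,\qquad \tau=2N+3. \tag{6}$$
Suppose that the right side is below a small fixed multiple of $\delta$. Then $\mathrm{id}+T$ maps $D_{\rho-\delta}$ into $D_{\rho-\delta/2}$, and $|DT|\le\frac12$. Write the transformed field as
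$$(I+DT)^{-1}X\circ(\mathrm{id}+T)=G\nabla(f+g)+a' .$$
By (4),
$$(I+DT)a'=\big(Y(x+T)-Y-DY\,T\big)+\big(a(x+T)-a\big)-DT\,G\nabla g .$$
Taylor's formula and Cauchy's estimate for $Da$ give $\|a'\|_{\rho-\delta}\le C_2\delta^{-2\tau}\epsilon^2$.

Repeat this step with $\rho_j=1+2^{-j}$ and $\delta_j=2^{-j-1}$, $j\ge0$, and put $b=4^\tau$. The errors satisfy $\epsilon_{j+1}\le C_2b^{j+1}\epsilon_j^2$. If $C_2b^2\epsilon_0\le1$, induction gives $\epsilon_j\le b^{-j}\epsilon_0$. The right side of (6) at step $j$ is then at most $C_12^\tau2^{-\tau j}\epsilon_0$. For small $\epsilon_*$, the conditions on $T$ and on $f-f_*$ consequently hold at every step.

Let $\psi_j=(\mathrm{id}+T^{(0)})\circ\dots\circ(\mathrm{id}+T^{(j-1)})$. The chain rule gives $|D\psi_j-I|\le C_3\epsilon_0\le\frac12$, and convexity gives $|\psi_{j+1}-\psi_j|\le2|T^{(j)}|$. Hence $\psi_j$ and the potentials $f_j$ converge uniformly on $D_1\times\mathcal N$, with the stated bounds. We pass to the limit in $X\circ\psi_j=D\psi_j(G\nabla f_j+a_j)$. The limit $\psi$ is injective because $|D\psi-I|\le\frac12$ on a convex set. ■

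## III. Local Case

A real matrix $\Lambda$ is *cyclic* if $v,\Lambda v,\dots,\Lambda^{m-1}v$ is a basis for some real $v$. Equivalently, each of its complex eigenspaces is a line. Let $J_q=\operatorname{diag}(I_{m-q},-I_q)$. A $J_q$-gradient form is gradient descent in $m-q$ coordinates and ascent in the other $q$.

**Theorem 3.1:** Let $X(\theta,\nu)$ be a real-analytic family with $X(\theta^*,\nu^*)=0$, and suppose that $\Lambda=D_\theta X(\theta^*,\nu^*)$ is cyclic. Let $m_{\rm odd}$ be the number of distinct real eigenvalues of $\Lambda$ with odd algebraic multiplicity. Then the following hold near $(\theta^*,\nu^*)$.

1) The family has a $J_q$-gradient form with $q=(m-m_{\rm odd})/2$, and with no smaller $q$. In particular, it is a Euclidean gradient flow in analytic coordinates if the eigenvalues are real and distinct.

2) If $\Lambda$ has no eigenvalue on the imaginary axis, the family also has an $(I+W)$-gradient form, with $W$ a constant skew-symmetric matrix.

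3) If $X(\cdot,\nu^*)=\nabla\mathcal E$, then $q=0$, and one can take $\Psi(\cdot,\nu^*)=\mathrm{id}$ and $F(\cdot,\nu^*)=\mathcal E$. For (1), this gives convergent series (3).

For linear $V$, the hypothesis of part 3 is the distinct-eigenvalue condition of [16, Lemma 3.2]. The proof rests on a rank condition of Kalman type.

**Lemma 3.2:** Let $f_*=\frac12x^\top Hx$ with $H$ symmetric, and let $G_k^*$ be the constant matrices (5) for $f_*$. Suppose that
$$\det[G_0^*\xi,\dots,G_{m-1}^*\xi]\ne0\quad\text{for some }\xi\in\mathbb R^m. \tag{7}$$
Then Assumption 2.2 holds with $N=m$ for suitable neighborhoods $D_\rho$ of the origin.

*Proof:* We follow Walter's proof of the Cauchy–Kovalevskaya theorem [21]. Choose orthonormal coordinates with $\xi$ along $e_1$, and set $w_m=0$. Then $L_fw=\sum_jM_j\partial_jw$, where $M_j=[G_0e_j,\dots,G_{m-1}e_j]$. By (7) there are $\eta>0$ and $B\ge1$ such that
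$$|M_1^{-1}|\le B,\qquad \sum_{j\ge2}|M_1^{-1}M_j|\le B$$
at every point of the polydisc of radius 2 where the $(N+2)$-jets of $f$ and $f_*$ are $\eta$-close. Put $\kappa=1/(8B)$ and
$$\omega(x)=\rho-|x_1|/\kappa-\max_{j\ge2}|x_j|,\qquad D_\rho=\{\omega>0\},\qquad \|w\|_*=\sup_{D_\rho}\omega|w| .$$
For $j\ge2$, Cauchy's estimate on a disc of radius $\omega(x)/2$ gives $|\partial_jw|\le4\|w\|_*/\omega^2$. The integral of $\omega^{-2}$ along the segment from $(0,x_2,\dots,x_m)$ to $x$ is at most $\kappa/\omega(x)$. The map
$$w\mapsto\int_0^{x_1}M_1^{-1}\Big(a-\sum_{j\ge2}M_j\partial_jw\Big)\,dx_1$$
is therefore a contraction for $\|\cdot\|_*$, with ratio at most $4\kappa B=\frac12$. Its fixed point solves $L_fw=a$ and has $\|w\|_*\le8B\|a\|_\rho$. The iterates from $w=0$ preserve reality and holomorphy in $\nu$. Since $\omega>\delta$ on $D_{\rho-\delta}$, the required estimate follows. ■

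*Proof of Theorem 3.1:* Suppose first that $\Lambda=GH$, with $H$ symmetric and (7) satisfied. On $D_2\times\{|\nu-\nu^*|<s^2\}$, the rescaled field obeys
$$s^{-1}X(\theta^*+sx,\nu)=G\nabla f_*(x)+O(s).$$
For small $s$, Lemmas 2.3 and 3.2 give a $G$-gradient form. A further linear change $z\mapsto Uz$ replaces $G$ by $UGU^\top$. It remains to choose $G$.

1) The linear algebra here is classical [7]. In a real Jordan basis of $\Lambda$, let $Q$ be block diagonal, each block having ones on its antidiagonal and zeros elsewhere. Then $Q\Lambda$ is symmetric. A block of size $k$ contributes $\lfloor k/2\rfloor$ negative eigenvalues to $Q$, so $Q$ has $q$ of them.

Take $G=Q^{-1}$ and $H=Q\Lambda$. Since $G\Lambda^\top=\Lambda G$, recursion (5) gives
$$G_k^*=(-2\Lambda)^kG. \tag{8}$$
Thus (7) holds whenever $G\xi$ is a cyclic vector, and $G$ is congruent to $J_q$.

For minimality, note that a $J_{q'}$-gradient form yields an invertible symmetric $Q'$, with $q'$ negative eigenvalues, such that $Q'\Lambda$ is symmetric. Factor the characteristic polynomial of $\Lambda$ as $\pi\bar\pi\chi$, where $\chi$ is real of degree $m_{\rm odd}$ and $\pi\in\mathbb C[t]$ has degree $q$. By cyclicity, the range of $(\pi\chi)(\Lambda)$ has complex dimension $q$. The Hermitian form $Q'$ vanishes on this range, because $(\bar\pi\pi\chi^2)(\Lambda)=0$. Hence $q'\ge q$.

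2) Take $G=\Lambda\Sigma$ and $H=\Sigma^{-1}$, with $\Sigma$ symmetric and invertible. Since $G^*_{k+1}=-\Lambda G^*_k-G^*_k\Lambda^\top$, the determinant in (7) is a polynomial in $(\Sigma,\xi)$. By part 1, it does not vanish identically at $\Sigma=(Q\Lambda)^{-1}$.

The set of $\Sigma$ with $\Lambda\Sigma+\Sigma\Lambda^\top\succ0$ is open. It is nonempty, by Lyapunov's equation on the stable and unstable subspaces of $\Lambda$. We may therefore satisfy (7) with $G+G^\top\succ0$, and such a $G$ is congruent to some $I+W$.

3) Now $\Lambda$ is symmetric, and we take $G=I$. Apply Lemma 2.3 with $f=s^{-2}(\mathcal E(\theta^*+sx)-\mathcal E(\theta^*))$, which tends to $f_*$ as $s\to0$. The error $a$ vanishes at $\nu^*$, so $\psi=\mathrm{id}$ and $F=f$ there. Undoing the rescaling completes the proof. ■

The absence of small divisors can also be seen on monomials. For $\Lambda=\operatorname{diag}(\lambda_i)$, the bracket multiplies $x^{\alpha-e_i}e_i$ by $\langle\alpha,\lambda\rangle-2\lambda_i$. For fixed $\alpha$, at most one of these numbers has modulus below $\min_{i\ne j}|\lambda_i-\lambda_j|$. The corresponding term is absorbed by $\nabla x^\alpha$.

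Cyclicity is exactly the condition under which every family through a given equilibrium has a descent–ascent form.

**Proposition 3.3:** Suppose that $X(\theta^*)=0$ and that $\Lambda=DX(\theta^*)$ is not cyclic. Then the family $X(\theta)+B(\theta-\theta^*)$, with parameter $B\in\mathbb R^{m\times m}$, has no $J_q$-gradient form near $(\theta^*,0)$ for any $q$.

*Proof:* Given such a form, let $Q(B)=D\Psi^\top J_qD\Psi$, evaluated at $(\theta^*,B)$. This matrix is invertible and symmetric, and $Q(B)(\Lambda+B)$ is symmetric. Differentiating at $0$ in the direction $B$ shows that $\dot Q\Lambda+Q(0)B$ is symmetric for some symmetric $\dot Q$.

Let $u,v$ be independent complex eigenvectors with the same eigenvalue. Then $u^\top\dot Q\Lambda v=v^\top\dot Q\Lambda u$, so $u^\top Q(0)Bv=v^\top Q(0)Bu$ for every $B$. This forces $uv^\top=vu^\top$, a contradiction. ■

### A. Cyclicity at Every Level of Irreversibility

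For TD, the hypothesis of Theorem 3.1 generically holds for all $h$ at once, bifurcation values included.

**Proposition 3.4:** Suppose that $\nabla V$ has rank $m$ everywhere. For almost every $V^*$, and then almost every invertible $U\in\mathbb R^{m\times m}$, the dynamics (1) with approximator $V(U\theta)$ has a cyclic Jacobian at every equilibrium, for every $h\in\mathbb R$.

*Proof:* We may assume $m\ge2$. The derivative of $X$ in $V^*$ is onto. By Sard's theorem, for almost every $V^*$, zero is a regular value of $(\theta,h)\mapsto X$. The equilibria then form an analytic curve $\mathcal C$, along which $\Lambda=D_\theta X$ has rank at least $m-1$.

The new approximator has Jacobians $U^\top\Lambda U$. Put $M=(UU^\top)^{-1}$. Such a Jacobian fails to be cyclic exactly when $\Lambda-\lambda M$ has corank at least 2 for some complex $\lambda\ne0$.

For fixed $\Lambda$, consider the variety of complex symmetric $M'$ with $\operatorname{corank}(\Lambda-M')\ge2$. Its points at infinity are symmetric matrices of corank at least 2, so it has codimension at least 3 (Lemma 5.2). Allowing for the scalar $\lambda$, the bad matrices $M$ have codimension at least 2, over $\mathbb C$ and hence over $\mathbb R$.

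The bad pairs in $\mathcal C\times\{M\succ0\}$ thus form an analytic set of dimension less than $m(m+1)/2$. Its projection to the second factor is null. Since $U\mapsto M$ is a submersion, the bad $U$ form a null set as well. ■

**Example 3.5:** Consider a biased random walk on a triangle, and identify $\mathbf 1^\perp\subset\mathbb R^3$ with $\mathbb C$. The matrix $S+h\Omega$ acts on this plane as $\beta(1+ih)$, where $\beta=(2+\gamma)/6$ and $h$ is proportional to the bias. It acts on $\mathbf 1$ as $(1-\gamma)/3$.

First take $m=1$ and $V-V^*=\theta+i(1+\theta^3)$. Then
$$\mathscr S=\beta(\theta+3\theta^2+3\theta^5),\qquad \mathscr A_\Omega=\beta(1-2\theta^3).$$
At $\theta=0$, equation (2) demands $T(0)=-1$, while its derivative demands $T(0)=0$. So the loss in (3) has to be corrected.

Next take $\theta\in\mathbb C\cong\mathbb R^2$ and $V-V^*=\theta+(|\theta|^2-\nu)\mathbf 1$, where $\nu$ reflects a constant shift of the rewards. Then
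$$\dot\theta=-\big(\beta(1+ih)+2(1-\gamma)(|\theta|^2-\nu)\big)\theta .$$
For $h\ne0$, a limit cycle is born at $\nu^*=\beta/(2-2\gamma)$. Theorem 3.1 applies with $q=1$. Throughout the bifurcation, and on a neighborhood containing the small cycles, TD reads $\dot z_1=-\partial_1F$, $\dot z_2=\partial_2F$.

## IV. Global Case

We now leave the neighborhood of a single equilibrium. In this section $G=I$.

**Theorem 4.1:** Let $n>m$, and fix $V$, $S$ and $V^*$. For Lebesgue-almost every polynomial map $\varphi:\mathbb R^m\to\mathbb R^n$ of degree at most $m^2+5m+1$, the dynamics (1) with approximator $V+\varphi$ has the following property. For every $\Omega$ and every compact $K\subset\mathbb R^m$, there are $h_0>0$ and series (3) that converge uniformly on a complex neighborhood of $K$ for $|h|\le h_0$. For these real $h$, the map $\theta\mapsto z$ is an analytic diffeomorphism from a neighborhood of $K$ onto its image, and $\dot z=-\nabla F(z,h)$ holds exactly.

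Unlike (2), the equation $L_fw=a$ is underdetermined for large $N$. We can therefore use the device of Nash and Gromov [8, §2.3.8], recalled in [16, Proposition 5.2]. Put
$$d=\tfrac12m(m+3),\qquad r=d+m,\qquad N=2r-1,$$
so that $N+2=m^2+5m+1$. The matrices $G_k$ are symmetric. With the divergence taken row by row,
$$L_fw=\operatorname{div}\Big(\sum_kw_kG_k\Big)-\sum_kw_k\operatorname{div}G_k .$$
Let $\Gamma_f$ be the $d\times(N+1)$ matrix whose columns are $(G_k,-\operatorname{div}G_k)\in\mathrm{Sym}_m\oplus\mathbb C^m$. The algebraic equation $\Gamma_fw=(0,b)$ then implies $L_fw=b$.

Call $f$ *free* at $x$ if $\Gamma_f(x)$ has rank $d$. Let $\Delta_i(f)$ be the $d\times d$ minors of $\Gamma_f$. Cramer's rule gives matrices $B_i(f)$ such that
$$L_f\big(B_i(f)b\big)=\Delta_i(f)\,b\quad\text{for every vector field }b. \tag{9}$$
Both $\Delta_i(f)$ and $B_i(f)$ are polynomials in the $(N+2)$-jet of $f$.

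For $m\ge2$, freeness fails at every critical point, because the $G_k$ commute there. The next lemma handles these points.

**Lemma 4.2:** Let $K=[-R,R]^m$. Let $f_*$ be real-analytic near $K$, and free at every noncritical point of a complex neighborhood of $K$. Suppose that its Hessian has distinct nonzero eigenvalues at each critical point in $K$. Then, for small $\sigma>0$, Assumption 2.2 holds for
$$D_\rho=\{x\in\mathbb C^m:\operatorname{dist}(x_j,[-R,R])<\sigma\rho\text{ for all }j\}.$$

*Proof:* Nondegenerate critical points are isolated in $\mathbb C^m$. For small $\sigma$, the critical points in $D_3$ therefore form a finite set $Z\subset K$, and $f_*$ is free on $D_3\setminus Z$. Let $\mathcal I$ be the ideal of holomorphic functions on $D_3$ generated by the $\Delta_i(f_*)$. By Lemma 5.1 there is $\ell$ such that $\mathcal I$ contains every function vanishing to order $\ell$ on $Z$. In particular, it contains
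$$\pi_j(x_j)=\prod_{p\in Z}(x_j-p_j)^\ell,\qquad j=1,\dots,m.$$

*Step 1: $L_{f_*}$ is onto on $D_3$.* Let $a$ be holomorphic on $D_3$. At $p\in Z$, recursion (5) gives $G_k(p)=(-2\nabla^2f_*(p))^k$. If $\xi$ is a cyclic vector of this Hessian, then $[G_0\xi,\dots,G_{m-1}\xi]$ is invertible at $p$. The Cauchy–Kovalevskaya theorem, with $w_k=0$ for $k\ge m$, thus solves $L_{f_*}w=a$ near $p$.

Choose a polynomial $w$ with the same $(\ell+1)$-jets on $Z$ as these local solutions. The components of $a-L_{f_*}w$ lie in $\mathcal I$. By (9), this remainder is in the range of $L_{f_*}$.

*Step 2: a bounded decomposition.* Let $1\le\rho\le2$, let $a$ be bounded and holomorphic on $D_\rho$, and let $t\in[-R,R]$. Write $a=a|_{x_j=t}+(x_j-t)a'$. The maximum principle in $x_j$ gives $\|a'\|_\rho\le2\|a\|_\rho/\sigma$. Repeating this division, one variable after another, yields
$$a=a^\flat+\sum_j\pi_ja_j .$$
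Here $a^\flat$ is a polynomial of degree less than $\deg\pi_j$ in each $x_j$. Its coefficients and the $a_j$ depend linearly on $a$, with bounds independent of $\rho$.

By Step 1, fix preimages under $L_{f_*}$ of the finitely many monomial vector fields that can occur in $a^\flat$. Fix also expressions for the $\pi_j$ in the generators of $\mathcal I$. These fixed functions are holomorphic on $D_3$, so they and their first derivatives are bounded on $D_2$. Averaging each such function $u$ with $\overline{u(\bar x)}$ makes it real. We obtain linear maps $a\mapsto u$ and $a\mapsto b_i$ with
$$a=L_{f_*}u+\sum_i\Delta_i(f_*)b_i,\qquad \|u\|_{\rho,1}+\sum_i\|b_i\|_\rho\le C\|a\|_\rho .$$

*Step 3: perturbation.* Put $R_fa=u+\sum_iB_i(f)b_i$. By (9),
$$L_fR_fa-a=(L_f-L_{f_*})u+\sum_i\big(\Delta_i(f)-\Delta_i(f_*)\big)b_i .$$
No derivative of $b_i$ appears. If $\|f-f_*\|_{\rho,N+2}\le\eta\le1$, the right side therefore has norm at most $C''\eta\|a\|_\rho$. For small $\eta$, a Neumann series inverts $L_fR_f$, and $R_f(L_fR_f)^{-1}$ is a uniformly bounded right inverse of $L_f$. All these operations preserve reality and holomorphy in $\nu$. ■

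It remains to show that the hypotheses of Lemma 4.2 are generic. The coefficients of $L_f$ all come from one scalar function, so Gromov's results on generic operators do not give this directly.

**Lemma 4.3:** Among complex $(N+2)$-jets with nonzero gradient, those that are not free have codimension at least $m+1$.

*Proof:* Fix the gradient $v\ne0$ and write $f=v^\top x+p$, where $p$ has terms of degrees $2,\dots,N+2$. It suffices to bound the codimension of the algebraic set $Z_v$ of those $p$ for which $f$ is not free at $0$.

For $t\in\mathbb C\setminus\{0\}$, replacing $f$ by $t^{-1}f(tx)$ multiplies $G_k(0)$ by $t^k$ and $\operatorname{div}G_k(0)$ by $t^{k+1}$. This action of a connected group preserves $Z_v$, and hence each of its irreducible components. Letting $t\to0$ shows that every component contains $p=0$. So $Z_v$ has the dimension of its tangent cone at $0$ (Lemma 5.2).

By (5), $G_k=-2\partial_v^{k-1}\nabla^2p+O(|p|^2)$ for $k\ge1$. The columns $k=1,3,\dots,2r-1$ of $\Gamma_f(0)$ thus form a $d\times r$ matrix $\mathcal Lp+O(|p|^2)$, where the linear part $\mathcal Lp$ has columns
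$$2\Big(-\nabla^2\partial_v^{k-1}p\,(0),\ \nabla\operatorname{tr}\nabla^2\partial_v^{k-1}p\,(0)\Big).$$
The two entries involve only the homogeneous parts of $p$ of degrees $k+1$ and $k+2$, respectively. For odd $k$, all these degrees are different. Moreover, $\partial_v^{k-1}$ maps those parts onto all quadratic and all cubic forms. The map $\nabla^2$ is onto $\mathrm{Sym}_m$ on quadratic forms, and $\nabla\operatorname{tr}\nabla^2$ is onto $\mathbb C^m$ on cubic forms. Hence $\mathcal L$ is onto the space of $d\times r$ matrices.

The $d\times d$ minors of $\mathcal Lp$ are the lowest-order terms of polynomials vanishing on $Z_v$. So the tangent cone lies in $\{p:\operatorname{rank}\mathcal Lp<d\}$, whose codimension is $r-d+1=m+1$. ■

*Proof of Theorem 4.1:* Extend $V$ holomorphically to a neighborhood $\mathcal U$ of $\mathbb R^m$. Let $\mathcal P$ be the space of complex polynomial maps of degree at most $N+2$. For $\varphi\in\mathcal P$, put $e=V+\varphi-V^*$ and $\mathcal E_\varphi=\frac12e^\top Se$.

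Consider the map sending $(x,\varphi)\in\mathcal U\times\mathcal P$ to the $(N+2)$-jet of $\mathcal E_\varphi$ at $x$. Its derivative in the direction $\dot\varphi$ is the jet of $e^\top S\dot\varphi$. If $e(x)\ne0$, some component of $Se$ is nonzero at $x$, so this map is a submersion there. This covers every noncritical point.

By Lemma 4.3, the pairs for which $x$ is neither critical nor free form a locally analytic set of complex dimension less than $\dim\mathcal P$. By Lemma 5.2, its projection to $\mathcal P$ lies in countably many complex submanifolds of positive codimension. Each lies locally in the zero set of a nonzero holomorphic function, and so meets the real polynomials in a null set. Thus, for almost every real $\varphi$, the loss is free at all noncritical points of $\mathcal U$.

Now consider real pairs $(x,\varphi)$. The condition $e(x)=0$ has codimension $n>m$. Where $e(x)\ne0$, the submersion shows that having zero gradient together with a zero or repeated Hessian eigenvalue has codimension at least $m+1$. For almost every $\varphi$, neither occurs at any real $x$.

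For such $\varphi$, Lemma 4.2 applies to $f_*=\mathcal E_\varphi$ on a cube containing $K$. Apply Lemma 2.3 with $f=f_*$, $\nu=h$ and $a=-h\mathscr A_\Omega$. We obtain $\psi=\mathrm{id}+O(h)$ and $F=\mathcal E_\varphi+O(h)$, holomorphic on $D_1$ and for $h$ in a disc. On a smaller disc, $\Psi=\psi^{-1}$ is holomorphic on a fixed complex neighborhood of $K$. The Taylor series of $\Psi$ and $F$ in $h$ are the required series (3). ■

**Remark 4.4:** The form of $\mathscr A_\Omega$ played no role. If $f_*$ satisfies the hypotheses of Lemma 4.2, then every real vector field that is holomorphic and sufficiently close to $\nabla f_*$ on $D_2$ is analytically conjugate to a Euclidean gradient near $K$.

## V. Summary & Conclusion

Allowing the loss to change adds one scalar unknown to the Lie bracket equation of [16]. This reduces it to a first-order system that is noncharacteristic at cyclic equilibria and, generically, algebraically invertible elsewhere. The iterated transformation then converges. The $O(h^2)$ remainder disappears, and for large $h$ the spectrum alone determines how many coordinates must ascend near a cyclic equilibrium.

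Our results require analyticity. For large $h$ they are local, and we have not estimated $h_0$. Proposition 3.3 concerns families, and we leave open which individual fields with a noncyclic Jacobian have a descent–ascent form.

## Appendix

The first of the standard facts used above combines Rückert's Nullstellensatz with Cartan's Theorem B; see [9].

**Lemma 5.1:** Let $D\subset\mathbb C^m$ be convex and open. Let $\Delta_1,\dots,\Delta_s$ be holomorphic on $D$, with common zeros contained in a finite set $Z\subset D$. Then there is $\ell$ such that every holomorphic function on $D$ whose derivatives of order less than $\ell$ vanish on $Z$ equals $\sum_i\Delta_ib_i$, with the $b_i$ holomorphic on $D$.

The following dimension counts can be found in [6], [10].

**Lemma 5.2:**

1) For $r\ge d$, the complex $d\times r$ matrices of rank less than $d$ have codimension $r-d+1$. Among complex symmetric matrices of size at least 2, those of corank at least 2 have codimension 3.

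2) The tangent cone of a complex algebraic set at a point has the same dimension as the set has at that point.

3) The image of a complex analytic set of dimension $k$ under a holomorphic map lies in a countable union of complex submanifolds of dimension at most $k$.
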